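# What the Moments Accountant Knows: A Sampling Theorem in Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract:** The moments accountant records Rényi divergences of integer order and converts them to $(\varepsilon,\delta)$-approximate differential privacy (ADP). The known optimal conversions read these numbers as upper bounds. For mechanisms with $\rho$-zero-concentrated differential privacy (zCDP), they can overestimate $\delta$ by order $\sqrt\rho$. We ask how much of the ADP-graph is fixed by the *exact* values. We show that the orders up to $K$ in one direction and up to $J$ in the other determine the privacy loss distribution, with exponentially small error, below the frequency
$$\tau=\frac1\rho\arccos\frac{e^{-\rho J}+e^{-\rho K}}2 .$$
As $\rho\to0$ and $J+K\to\infty$, the largest distance between two ADP-graphs that share these divergences is $(1+o(1))\beta/\tau$, where $\beta=0.28016\ldots$ is Bernstein's constant. With all orders this is $2\beta\rho/\pi$, and with all orders of one direction it is $3\beta\rho/\pi$. We also give the tight distance at individual values of $\varepsilon$, and an explicit linear accountant that is optimal up to a constant factor.

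**Keywords:** differential privacy, privacy loss, Rényi divergence, moment problem, sampling

## 1 Introduction

Rényi divergences add up under composition, which makes them a convenient way to track privacy [1, 16]. Integer orders have a special role: they are the moments of the likelihood ratio, and they often reduce to finite sums [17].

Sommer, Meiser and Mohammadi [21, Lemma 8 and Theorem 2] showed that these moments can carry the whole privacy loss distribution (PLD), and hence the whole ADP-graph. Their proof needs the $k$-th moment to grow at most like $cd^kk!$. The Gauss mechanism, the limit in their central limit theorem, violates this condition. Its likelihood ratio is log-normal, and the log-normal distribution is not determined by its moments [11].

For concentrated privacy, then, the equivalence fails at integer orders. We ask by how much: *how far apart can the ADP-graphs of two mechanisms be if the moments accountant computes the same numbers for both?*

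### 1.1 Contribution

We answer this question for the class of all $\rho$-zCDP pairs of distributions, without assuming smoothness or a composition structure.

(*a*) We prove a sampling theorem. An explicit interpolation formula recovers the Laplace transform of the PLD from integer orders, throughout an explicit region of the complex plane (Theorem 1).

(*b*) We derive an accountant that is linear in the moments. Its error bound is non-asymptotic, and it improves when the PLD is spread out (Theorem 2).

(*c*) We determine the largest distance between two ADP-graphs with the same divergences, including the leading constant (Theorem 3). With all orders, the result covers every fixed $\varepsilon$, where $\delta$ is exponentially small.

**Informal Theorem 3:** *The exact integer-order Rényi divergences of a $\rho$-zCDP mechanism fix its ADP-graph up to $0.178\rho$. Those of one direction fix it up to $0.268\rho$. The first $N$ orders, for $1\ll N\ll1/\rho$, fix it up to $0.280\sqrt{\rho/N}$. All three bounds are asymptotically tight.*

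## 2 Overview

**Aliasing:** The PLD of a Gauss mechanism is $\mathcal N(\rho,2\rho)$. Multiplying its density by $1+\cos(\pi y/2\rho)$ changes no integer moment of $e^y$, as in the classical log-normal examples. Thus integer orders can miss an oscillation of frequency $\pi/2\rho$.

**Lower frequencies are visible:** Integer-order divergences are equally spaced samples of the Laplace transform of the PLD. The difference of two transforms with the same samples has many zeros, and zCDP limits its growth. Together these facts force it to be small on an oval around the samples. The height of the oval is the frequency $\tau$.

**From frequencies to ADP:** The value $\delta(\varepsilon)$ integrates the PLD against a function with one kink. What remains unknown is the part of the kink that frequencies below $\tau$ cannot express. Bernstein's constant measures this part.

**Tightness:** Conversely, near $\varepsilon$ a linear combination of the moments can only imitate a function of bandwidth $\tau$. Duality then gives two measures with the same samples whose values of $\delta(\varepsilon)$ are far apart. A small correction turns them into $\rho$-zCDP privacy loss distributions.

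## 3 Related Work

The conversion from Rényi DP to ADP in [1, 16] was improved by Balle et al. [4], Asoodeh et al. [3], and Canonne, Kamath and Steinke [8]. Riess et al. [18] proved a conjecture of Zhu, Dong and Wang [23] that identifies the optimal conversion from a whole Rényi profile. Chen, Pandey and Awan [9] study the optimal conversion from zCDP to Gaussian DP.

These conversions must hold for every mechanism whose divergences are *at most* the given ones. We use equality, so their optimality results do not constrain us. Section 6 quantifies the gain.

The characteristic function accountant [23] and the saddle-point accountant [2] also compute $\delta$ by inverting a transform of the PLD. They evaluate that transform, or its derivatives, at points of their own choice. Exact values on a whole interval of orders determine the PLD; our question concerns the discrete data of the moments accountant.

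Bounds on distributions with equal moments are classical; see Lindsay and Basak [13]. The duality between moment matching and best approximation was used by Lepski, Nemirovski and Spokoiny [12] and by Cai and Low [7], whose minimax risk involves Bernstein's constant.

Three further ideas come from analysis:

- Contour bounds for sampling series with a Gaussian factor appear in Schmeisser and Stenger [20].
- Our oval is a quadrature domain, which we handle through its Schwarz reflection [10].
- Lemma 4 is a weighted Bernstein–Walsh inequality [19]. Its equilibrium density, $\tau(\cdot)/\pi$, is known from the Stieltjes–Wigert (Chern–Simons) matrix model [15].

We are not aware of an earlier form of Theorems 1–3.

## 4 Rényi Divergences as Samples

All proofs are in Appendix A. Throughout, $0<\rho\le1$, $\varepsilon\ge0$, and $z=x+it$.

### 4.1 Privacy Loss and Its Transform

For mutually absolutely continuous distributions $A,B$, the PLD $\omega$ is the law of $\ln(dA/dB)$ under $A$. A positive measure on $\mathbb R$ is a PLD exactly if $\int d\omega=\int e^{-y}d\omega=1$; take $A=\omega$ and $B=e^{-y}\omega$. Its ADP-graph [21] is
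$$\delta(\varepsilon)=\int(1-e^{\varepsilon-y})_+\,d\omega(y).$$
We use the same formula for other positive measures.

The pair is $\rho$-zCDP [6] if both Rényi divergences of each order $\alpha>1$ are at most $\rho\alpha$. Equivalently,
$$\int e^{\lambda y}d\omega\le V(\lambda):=e^{\rho\lambda(\lambda+1)}\qquad\text{for real }\lambda\notin(-1,0).$$

**Definition 4.1 (Samples).** *Let $H(z)=\int e^{(z-1/2)y}d\omega(y)$. For $J,K\in\{1,2,\dots,\infty\}$, let $\mathcal K$ be the set of points of $\mathbb Z+\frac12$ in $(-J,K)$. The* samples *of $\omega$ are the values $H(k)$, $k\in\mathcal K$.*

For a PLD,
$$H(\alpha-\tfrac12)=e^{(\alpha-1)D_\alpha(A\|B)},\qquad H(\tfrac12-\alpha)=e^{(\alpha-1)D_\alpha(B\|A)}.$$
So the samples are the orders $2,\dots,K$ in one direction, the orders $2,\dots,J$ in the other, and the trivial values $H(\pm\frac12)=1$. Under independent composition, samples multiply and $\rho$ adds up.

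We call a positive measure *$\rho$-bounded* if $H(x)\le e^{\rho x^2}$ for all real $x$. Every $\rho$-zCDP PLD is $\rho$-bounded, since convexity gives $H\le1$ on $[-\frac12,\frac12]$.

**Definition 4.2 (Gap).** *The* gap *$\Gamma(\varepsilon)$ is the supremum of $|\delta(\varepsilon)-\delta'(\varepsilon)|$ over all pairs of $\rho$-zCDP PLDs with the same samples.*

Reporting the largest $\delta(\varepsilon)$ consistent with $\rho$ and the samples is a valid conversion, and no valid conversion can report less. Hence $\Gamma(\varepsilon)$ is the worst-case overestimate of the best possible conversion.

### 4.2 The Sampling Region

| Symbol | Definition | Meaning |
|---|---|---|
| $s$ | $\sqrt{1-e^{-\rho(J+K)}}$ | scale of the region |
| $r$ | $s^2/\rho$ | effective number of orders, $r\asymp\min(J+K,1/\rho)$ |
| $q(w)$ | $\frac12(e^{w/2-\rho K}+e^{-w/2-\rho J})$ | boundary profile |
| $h(z)$ | $(\cos\rho t-q(2\rho x))/s^2$ | depth of $z$ |
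| $\tau=\tau(\varepsilon)$ | $\rho^{-1}\arccos q(\varepsilon)$, if $q(\varepsilon)<1$ | bandwidth at $\varepsilon$ |
| $\kappa$ | $\varepsilon/(2\rho\tau)$ | size of $\varepsilon$ relative to the bandwidth |
| $\mathcal T(y)$ | $e^{-(y-\rho)^2/4\rho}$ | Markov tail bound for zCDP, when $y\ge\rho$ |

**Table 1.** Notation

The *sampling region* is $\Omega=\{z:|t|<\pi/2\rho,\ h(z)>0\}$. Its height above the point $\varepsilon/2\rho$ is $\tau(\varepsilon)$.

**Lemma 1.** *Let $J,K$ be finite.*

1. *$\Omega$ is convex, and $z\mapsto e^{\rho z}$ maps it conformally onto the disc $\mathbb D$ with center $e^{\rho K}$ and radius $se^{\rho K}$.*
2. *On $\Omega$ we have $|\nabla h|\le\rho/s$. Hence $\operatorname{dist}(z,\partial\Omega)\ge sh(z)/\rho$.*
3. *$h\ge\frac12$ on $[-J,K]$.*
4. *$s/(1+2\kappa)\le\rho\tau\le\pi s/2$. For bounded $\kappa$, therefore, $\tau\asymp\sqrt{r/\rho}$.*

### 4.3 The Sampling Theorem

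For finite $J,K$, define
$$\Pi(z)=e^{\rho z^2/2+\rho(K-J)z/2}\prod_{k\in\mathcal K}\sinh\frac{\rho(z-k)}2,\qquad
\tilde H(z)=\sum_{k\in\mathcal K}H(k)\,\frac{\rho\,\Pi(z)}{2\Pi'(k)\sinh(\rho(z-k)/2)}.$$
The function $\tilde H$ is entire, depends only on the samples, and agrees with $H$ on $\mathcal K$.

**Theorem 1 (Sampling Theorem).** *There is an absolute constant $C$ such that, for every $\rho$-bounded measure and every $z\in\Omega$,*
$$|H(z)-\tilde H(z)|\le\frac{C}{h(z)}\exp\Big(\rho x^2-\frac{r\,h(z)^2}2\Big).$$

## 5 ADP from Integer Orders

### 5.1 A Linear Accountant

Fix a Schwartz function $\varphi$ whose Fourier transform $\hat\varphi$ is real and even, equals $1$ near $0$, and vanishes outside $[-\frac12,\frac12]$. Put $x_0=\varepsilon/2\rho$ and $\lambda_0=x_0+\frac12$. Our accountant is
$$\tilde\delta(\varepsilon)=\frac1{2\pi}\int\hat\varphi(t/\tau)\,\frac{\tilde H(z)\,e^{-(z-1/2)\varepsilon}}{z^2-1/4}\,dt,\qquad z=x_0+1+it.$$
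This is a linear combination of the samples. Its error depends on how concentrated the tilted PLD is:
$$\mathcal Q=\sup_{I}\ \frac1{\mathcal T(\varepsilon)}\int_Ie^{\lambda_0(y-\varepsilon)}d\omega(y),$$
where $I$ ranges over intervals of length $1/\tau$.

**Theorem 2 (ADP from Samples).** *For every $\kappa_0$ there are $c,C,r_0>0$ with the following property. If $J,K$ are finite, $r\ge r_0$ and $\kappa\le\kappa_0$, then every $\rho$-bounded measure satisfies*
$$|\delta(\varepsilon)-\tilde\delta(\varepsilon)|\le C\,\frac{\mathcal T(\varepsilon)}{\tau}\,\big(\mathcal Q+e^{-cr}\big),\qquad \mathcal Q\le e^{5\rho/4}.$$

### 5.2 The Tight Gap

Two quantities enter the exact answer. The first is
$$\beta(\kappa)=2\inf_\Phi\ \sup_{u\in\mathbb R}\big|u_+e^{-\kappa u}-\Phi(u)\big|,$$
where $\Phi$ ranges over entire functions of exponential type at most $1$. It is positive, because uniform limits of such functions have no kink. As $2u_+=|u|+u$, the value $\beta=\beta(0)$ is the distance of $|u|$ from these functions. This is Bernstein's constant $0.28016\ldots$ [5, 14, 22].

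The second is $p(\varepsilon)$, the largest mass that a $\rho$-zCDP PLD can put on the point $\varepsilon$. By post-processing, it is the largest $p$ for which the Bernoulli pair with parameters $p$ and $pe^{-\varepsilon}$ is $\rho$-zCDP. In particular, $p(0)=1$.

**Lemma 2.** *For $\rho\le1/16$ we have $c\,\mathcal T(\varepsilon)\le p(\varepsilon)\le e^{\rho/4}\mathcal T(\varepsilon)$, with an absolute constant $c>0$.*

**Theorem 3 (Tight Gap).** *Let $\rho\to0$ and $J+K\to\infty$ in any manner, with infinite values allowed. If $\varepsilon$ varies so that $\kappa\to\kappa_*<\infty$, then*
$$\Gamma(\varepsilon)=(1+o(1))\,\frac{\beta(\kappa_*)\,p(\varepsilon)}{\tau(\varepsilon)}.$$
*Moreover,*
$$\sup_{\varepsilon\ge0}\Gamma(\varepsilon)=(1+o(1))\,\frac{\beta\,\rho}{\arccos\big((e^{-\rho J}+e^{-\rho K})/2\big)}.$$

With Lemma 2, this shows that the worst-case bound of Theorem 2 is optimal up to a constant factor.

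## 6 Evaluation

### 6.1 Evaluating the Bounds

| Known orders | $\tau(0)\sim$ | $\sup_\varepsilon\Gamma(\varepsilon)\sim$ |
|---|---|---|
| all, in both directions | $\pi/2\rho$ | $2\beta\rho/\pi$ |
| all, in one direction | $\pi/3\rho$ | $3\beta\rho/\pi$ |
| $N=J+K$, with $1\ll N\ll1/\rho$ | $\sqrt{N/\rho}$ | $\beta\sqrt{\rho/N}$ |

**Table 2.** Special cases of Theorem 3

While few orders are known, only their number matters. The benefit saturates at about $1/\rho$ orders. From then on, knowing the second direction is worth a factor of $3/2$.

**Conversions from upper bounds.** The Gauss mechanism has $\ln H(x)=\rho(x^2-\frac14)$ and $\delta(0)\sim\sqrt{\rho/\pi}$. Randomized response with parameter $\sqrt{2\rho}$ has $H(x)=\cosh(\sqrt{2\rho}\,x)/\cosh\sqrt{\rho/2}$. Thus $|\ln H(x)|\le\rho|x^2-\frac14|$, and its divergences are at most the Gaussian ones at every order. Yet it has $\delta(0)\sim\sqrt{\rho/2}$.

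For small $\rho$, every conversion from upper bounds therefore overestimates the Gaussian $\delta(0)$ by at least $0.14\sqrt\rho$. This includes the optimal conversion of [18]. With exact values, the overestimate is $o(\sqrt\rho)$ for every $\rho$-zCDP mechanism, as soon as the number of orders grows.

**Composed mechanisms.** Tilting commutes with convolution. Consider an $n$-fold composition whose normalized tilted one-step PLD has variance $v\asymp\rho/n$ and third absolute central moment $O(v^{3/2})$. The Berry–Esseen theorem gives $\mathcal Q=O(r^{-1/2}+n^{-1/2})$. The error in Theorem 2 then drops to
$$O\big(\mathcal T(\varepsilon)\sqrt\rho\,(r^{-1}+(rn)^{-1/2})\big).$$

### 6.2 Implementation Considerations

The samples must be the true divergences of one pair, such as a pair of worst-case distributions. They must also be precise. Multiplying a Gauss PLD by $1+\cos(ty)$ changes each sample by a relative amount of at most $e^{-\rho t^2}$, so resolving frequencies near $\tau$ takes at least order $r$ digits. We have not optimized the constants in Theorem 2 or tested the accountant numerically.

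The proofs of Theorems 1 and 2 use $H(x)\le e^{\rho x^2}$ only within distance $\sqrt{r/\rho}$ of $[-J,K]$. They therefore also apply when the zCDP bound holds only up to a finite order, as is typical after subsampling.

## 7 Conclusion and Future Work

Integer-order Rényi divergences determine a concentrated PLD up to a sharp frequency. That frequency and Bernstein's constant give the asymptotic cost of converting their exact values to ADP. With all orders, the cost is of order $\rho$, compared with $\sqrt\rho$ for conversions from upper bounds.

It remains open to find the tight gap for samples of limited precision, and for growth conditions other than zCDP.

## A Proofs

### A.1 The Sampling Theorem

*Proof of Lemma 1.* The function $h$ is concave on $|t|\le\pi/2\rho$. With $Z=e^{\rho z}$, the condition $h>0$ reads
$$2\operatorname{Re}Z>e^{-\rho K}|Z|^2+e^{-\rho J},$$
which describes $\mathbb D$. This proves (1).

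Let $a=e^{\rho(x-K)}$ and $b=e^{-\rho(x+J)}$, so that $ab=1-s^2$. On $\Omega$ we have $(a+b)/2<\cos\rho t$, and thus
$$s^4\rho^{-2}|\nabla h|^2=\sin^2\rho t+\tfrac14(a+b)^2-ab\le s^2.$$
This proves (2). Concavity and $h(-J)=h(K)=\frac12$ give (3).

Let $\theta=\rho\tau$. Since $q\ge\sqrt{1-s^2}$ on $\mathbb R$, we have $\theta\le\arcsin s\le\pi s/2$. Since $x_0=\kappa\tau$, parts (2) and (3) give
$$\theta^2/2s^2\ge h(x_0)\ge\tfrac12-\kappa\theta/s.$$
Hence $\theta\ge s/(1+2\kappa)$. □

*Proof of Theorem 1.* We first compare $\Pi$ with a potential, then bound that potential, and finally apply the residue theorem. We use
$$|\sinh(\rho w/2)|\ge c\rho|w|\,e^{\rho|\operatorname{Re}w|/4}\qquad(|\operatorname{Im}w|\le\pi/\rho).\tag{1}$$

*The potential.* Let
$$U(z)=\operatorname{Re}\Big(\frac{\rho z^2}2+\frac{\rho(K-J)z}2\Big)+\int_{-J}^K\ln\Big|\sinh\frac{\rho(z-\xi)}2\Big|\,d\xi.$$
Applying the midpoint rule on unit cells turns $U$ into $\ln|\Pi|$. By (1), the integrand has second derivative $O(|z-\xi|^{-2})$. The cells at distance at least $\frac14$ from $z$ thus contribute a total error of $O(1)$.

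There are at most two other cells. On them the integrand is $\ln(\rho/2)+\ln|z-\xi|+O(1)$, whose midpoint value exceeds its mean by at most a constant. By Lemma 1, $\partial\Omega$ has distance at least $s/2\rho\ge\frac14$ from $[-J,K]$. Therefore
$$\ln|\Pi|\le U+C\ \text{ on }\overline\Omega,\qquad \ln|\Pi|\ge U-C\ \text{ on }\partial\Omega.\tag{2}$$

*Its gradient.* The function $W=\rho x^2-U$ is continuous on $\overline\Omega$. Off $[-J,K]$, it satisfies $W_x-iW_t=\rho\bar z-S(z)$, where
$$S(z)=\frac{\rho(K-J)}2+\frac\rho2\int_{-J}^K\coth\frac{\rho(z-\xi)}2\,d\xi .$$
Direct computation gives
$$e^{S}=\frac{Z-e^{-\rho J}}{e^{-\rho K}Z-1},\qquad
\operatorname{Im}S=-\frac\rho2\int_{-J}^K\frac{\sin\rho t}{\cosh\rho(x-\xi)-\cos\rho t}\,d\xi.\tag{3}$$
Extending the last integral to $\mathbb R$ shows that $|\operatorname{Im}S|<\pi$.

Put $z^*=\overline{S(z)}/\rho$, so that $\nabla W=\rho(z-z^*)$. By (3), $e^{\rho z^*}$ is the inversion of $Z$ in $\partial\mathbb D$. Hence $z^*=z$ on $\partial\Omega$, and $W$ equals a constant $W_0$ there. For $z\in\Omega\setminus[-J,K]$ we have $z^*\notin\Omega$, so $|\nabla W|\ge\rho\operatorname{dist}(z,\partial\Omega)$.

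On $[-J,K]$, letting $t\downarrow0$ in (3) shows that the upward derivative of $W$ is $-\pi$, or $-\pi/2$ at the endpoints. Also $\rho\operatorname{dist}(z,\partial\Omega)<\pi/2$. Thus at *every* $w\in\Omega$, the function $W$ decreases in some direction at rate at least $\rho\operatorname{dist}(w,\partial\Omega)$.

*Its size.* Fix $z\in\Omega$, let $d=\operatorname{dist}(z,\partial\Omega)$, and let $0<\gamma<1$. Consider
$$w\mapsto W(w)-\tfrac12\gamma\rho\,(d-|w-z|)_+^2.$$
The subtracted term has slope at most $\gamma\rho\operatorname{dist}(w,\partial\Omega)$ at $w$. So this function has no minimum in $\Omega$, and it is at least its boundary value $W_0$. Letting $\gamma\to1$ and using Lemma 1(2),
$$W(z)-W_0\ge\rho d^2/2\ge rh(z)^2/2.\tag{4}$$

*The residue theorem.* We have
$$H(z)-\tilde H(z)=\frac{\Pi(z)}{2\pi i}\oint_{\partial\Omega}\frac{H(w)}{\Pi(w)}\,\frac{\rho\,dw}{2\sinh(\rho(w-z)/2)}.$$
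By (2), $|H/\Pi|\le Ce^{W_0}$ on $\partial\Omega$, and $|\Pi(z)|\le Ce^{\rho x^2-W(z)}$.

The region $\Omega$ is convex, with total height at most $\pi s/\rho$ and width $\rho^{-1}\ln\frac{1+s}{1-s}$. So the part of $\partial\Omega$ over any real interval of length $1/\rho$ has length $O(s/\rho)$. By (1), the modulus of the last factor integrates to $O(s/\rho d)=O(1/h(z))$. Together with (4), this proves the theorem. □

### A.2 The Accountant

*Proof of Theorem 2.* Constants may depend on $\kappa_0$. We use the identity
$$\rho x^2-(x-\tfrac12)\varepsilon-\ln\mathcal T(\varepsilon)=\rho(x-x_0)^2+\rho/4.\tag{5}$$

Let $\mu$ be the image of $e^{\lambda_0(y-\varepsilon)}\omega/\mathcal T(\varepsilon)$ under $u=\tau(y-\varepsilon)$. By (5) at $x=x_0+1$, its mass is at most $e^{5\rho/4}$. This bounds $\mathcal Q$. With $G(u)=\tau e^{-\lambda_0u/\tau}(1-e^{-u/\tau})_+$,
$$\delta(\varepsilon)=\frac{\mathcal T(\varepsilon)}\tau\int G\,d\mu.$$
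For $z_\xi=x_0+1+i\tau\xi$,
$$\hat G(\xi):=\int G(u)e^{-i\xi u}du=\frac{\tau^2}{z_\xi^2-1/4},\qquad
\int e^{i\xi u}d\mu=\frac{H(z_\xi)\,e^{-(z_\xi-1/2)\varepsilon}}{\mathcal T(\varepsilon)}.\tag{6}$$

*Low frequencies.* Let $F(z)=(H-\tilde H)(z)\,e^{-(z-1/2)\varepsilon}/\mathcal T(\varepsilon)$. Theorem 1 and (5) give
$$|F(z)|\le\frac C{h(z)}\exp\big(\rho(x-x_0)^2-rh(z)^2/2\big).\tag{7}$$
For $|\xi|\le1$ and $\theta=\rho\tau\le\pi/2$, we have $\cos\theta\xi-\cos\theta\ge2\pi^{-2}\theta^2(1-\xi^2)$. Lemma 1 and $\rho/s\le r^{-1/2}$ then give
$$h(x_0)\ge c,\qquad h(z_\xi)\ge c(1-\xi^2)-r^{-1/2},\tag{8}$$
where the second bound applies whenever its right side is positive.

We claim that $|\hat G(\xi)F(z_\xi)|\le Ce^{-cr}$ for $|\xi|\le\frac12$. Take $R=c_1\tau$ with $c_1$ small, and $r_0$ so large that $R\ge2$. By (7), (8) and Lemma 1, $|F|\le Ce^{-cr}$ on the disc $|z-x_0|\le2R$.

The function $F(z)/(z^2-\frac14)$ is entire, because $\pm\frac12\in\mathcal K$. One of the circles of radius $R$ and $2R$ around $x_0$ has distance at least $R/4$ from both points $\pm\frac12$. The maximum principle proves the claim for $|z_\xi-x_0|\le R$. For the remaining $\xi$, we have $|\hat G(\xi)|\le\xi^{-2}\le C$, and (7) and (8) apply directly.

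*High frequencies.* Put $G^\sharp=G-G*\varphi$. Fourier inversion and the claim give
$$\frac\tau{\mathcal T(\varepsilon)}\big(\delta(\varepsilon)-\tilde\delta(\varepsilon)\big)=\int G^\sharp d\mu+O(e^{-cr}).\tag{9}$$
The transform $(1-\hat\varphi)\hat G$ and its second derivative are uniformly bounded in $L^1$. Thus $|G^\sharp(u)|\le C/(1+u^2)$. Summing over unit intervals bounds the integral by $C\mathcal Q$. □

### A.3 The Tight Gap

For a signed measure $\nu$, let
$$\|\nu\|_\rho=\sup_{|\operatorname{Im}\lambda|\le\rho^{-1/2}}\ \frac{|\int e^{\lambda y}d\nu|}{V(\operatorname{Re}\lambda)}.$$
We estimate this norm through the identity
$$\frac{e^{\lambda y}\,\mathcal T(y)}{V(\operatorname{Re}\lambda)}=\exp\Big(iy\operatorname{Im}\lambda-\frac{(y-\rho-2\rho\operatorname{Re}\lambda)^2}{4\rho}\Big).\tag{10}$$
For these $\lambda$, the right side has modulus at most $1$ and is $2\rho^{-1/2}$-Lipschitz in $y$. Consider a measure of the form $\mathcal T\sigma$, that is, with density $\mathcal T$ with respect to $\sigma$. It changes by $o(1)$ in norm if we move bounded $\sigma$-mass by $o(\sqrt\rho)$, or if we add or remove $\sigma$-mass $o(1)$.

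**Lemma 3 (Repair).** *For every $\gamma\in(0,1)$ there is $\eta>0$ such that the following holds for $\rho\le1/16$. Let $\omega$ be a $\rho$-zCDP PLD, and let $\tilde\omega\ge0$ satisfy $\|\tilde\omega-\omega\|_\rho\le\eta$. Then adding one atom to $(1-\gamma)\tilde\omega$ gives a $\rho$-zCDP PLD. The atom depends only on $\gamma$, $\int d\tilde\omega$ and $\int e^{-y}d\tilde\omega$.*

*Proof.* Let $M,\tilde M$ be the moment generating functions of $\omega,\tilde\omega$. Put
$$m_0=1-(1-\gamma)\tilde M(0),\qquad m_1=1-(1-\gamma)\tilde M(-1).$$
On the disc $|\lambda|\le\rho^{-1/2}$ we have $\tilde M-M=O(\eta)$. Hence $m_0,m_1=\gamma+O(\eta)$, and Cauchy's estimate gives $m_0-m_1=O(\eta\sqrt\rho)$.

Add mass $m_0$ at $y_0=\ln(m_0/m_1)=O(\eta\sqrt\rho/\gamma)$. The new moment generating function $M_1$ equals $1$ at $0$ and $-1$, so the new measure is a PLD. Write
$$E:=M_1-(1-\gamma)M-\gamma=(1-\gamma)(\tilde M-M)+m_0e^{\lambda y_0}-\gamma.$$
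Then $|E(\lambda)|\le C(\eta/\gamma)V(\operatorname{Re}\lambda)$, both on the disc and on the real line.

Since $E(0)=E(-1)=0$, the maximum principle gives $|E|\le C(\eta/\gamma)\rho|\lambda(\lambda+1)|$ on the disc. For real $\lambda$ outside the disc, $V\le2(V-1)$. So for small $\eta$ we have $|E|\le\gamma(V-1)$ at every real $\lambda\notin(-1,0)$. At these points,
$$M_1\le(1-\gamma)V+\gamma+\gamma(V-1)=V.\qquad\square$$

*Proof of Lemma 2.* The upper bound follows from (5) at $x=x_0$. For the lower bound, start with the unit mass at $0$ and add mass $\eta\mathcal T(\varepsilon)$ at $\varepsilon$. By (10), Lemma 3 applies with $\gamma=\frac12$. □

The next two lemmas use the limit of Theorem 3. In it, $r\to\infty$ and $1/\tau=o(\sqrt\rho)$.

**Lemma 4 (Local Bandwidth).** *Let $P(w)=\sum_{k\in\mathcal K}c_ke^{kw}$ be a finite sum with $|P(y)|\le e^{y^2/4\rho}$ on $\mathbb R$. Then, uniformly for complex $w=\varepsilon+O(\sqrt\rho)$,*
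$$|P(w)e^{-w^2/4\rho}|\le\exp\big((1+o(1))\,\tau\,|\operatorname{Im}w|\big).$$

*Proof.* We may replace an infinite $J$ or $K$ by a finite value, large enough to include all terms of $P$ and to change $\tau$ and $r$ by factors $1+o(1)$. Consider the rational map
$$\psi(Z)=Z\,\frac{Z-e^{-\rho J}}{e^{-\rho K}Z-1}.$$
It has degree two and equals $|Z|^2$ on $\partial\mathbb D$. So it maps that circle two-to-one onto an interval $I\subset(0,\infty)$, and it maps $\mathbb D$ conformally onto the complement of $I$ in the Riemann sphere.

Define $\zeta(w)=\log\psi^{-1}(e^w)\in\rho\Omega$ on the cylinder $\mathbb C/2\pi i\mathbb Z$, slit along $\ln I$. At the right and left ends, $\zeta$ tends exponentially fast to $\rho K$ and $-\rho J$. The periods of $\zeta\,dw$ are therefore imaginary, and $v=\operatorname{Re}\int\zeta\,dw$ is a single-valued harmonic function. On both sides of the slit, $\operatorname{Re}\zeta=w/2$. We normalize $v$ to equal $w^2/4$ there.

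The function $\rho\ln|P|-v$ is subharmonic off the slit and bounded above, so the two ends are removable. It is at most $0$ on the slit, and hence everywhere. Thus
$$\rho\ln|P(w)e^{-w^2/4\rho}|\le v(w)-\operatorname{Re}(w^2/4).\tag{11}$$
The right side vanishes on the slit, and its gradient has length $|\zeta-w/2|$.

The equation $\psi(e^\zeta)=e^w$ is equivalent to $\cosh(\zeta-w/2)=q(w)$. Let $\theta=\rho\tau\asymp s$. We have $q(\varepsilon)=\cos\theta$ and $q''=q/4$, and Lemma 1(2) gives $|q'(\varepsilon)|\le s/2$. Since $\sqrt\rho=o(s)$, it follows that $q(w)=\cos\theta+o(\theta^2)$ in the stated range.

Real points of this range thus have $0<q<1$, and they lie on the slit. At the other points,
$$\sinh\frac{\zeta-w/2}2=\pm i\,(1+o(1))\sin\frac\theta2.$$
As $|\operatorname{Im}(\zeta-w/2)|<\pi$ and $\theta\le\pi/2$, this gives $|\zeta-w/2|=(1+o(1))\theta$. Integrating the gradient in (11) vertically from the slit proves the lemma. □

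**Lemma 5 (Limit Bound).** *Let $\omega,\omega'$ be $\rho$-bounded measures with the same samples, and define $\mu,\mu'$ as in Appendix A.2. Suppose that $\mu-\mu'\to\nu$ when tested against $C_0(\mathbb R)$. Then*
$$\limsup\frac\tau{\mathcal T(\varepsilon)}|\delta(\varepsilon)-\delta'(\varepsilon)|\le\frac{\beta(\kappa_*)}2\,|\nu|(\mathbb R).$$

The masses of $\mu,\mu'$ are bounded, so such a limit always exists along a subsequence.

*Proof.* The two measures have the same $\tilde H$ and $\tilde\delta$, which cancel when we subtract. The resulting estimates have uniform constants, so they extend to infinite $J,K$ by taking limits.

By (6)–(8), the Fourier transform of $\nu$ vanishes on $(-1,1)$. Let $G_*(u)=u_+e^{-\kappa_*u}$ and $G_*^\sharp=G_*-G_**\varphi$. By (6),
$$(1-\hat\varphi)\hat G\to(1-\hat\varphi)(\kappa_*+i\xi)^{-2}\quad\text{in }L^1.$$
So $G^\sharp\to G_*^\sharp$ uniformly, and $G_*^\sharp\in C_0$. By (9), the left side of the lemma equals $|\int G_*^\sharp d\nu|$.

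Let $\Phi$ have type at most $1$, with $\|G_*-\Phi\|_\infty<\infty$. Then $\Psi=\Phi-G_**\varphi$ is bounded on $\mathbb R$ and has type at most $1$. By the Paley–Wiener–Schwartz theorem, its spectrum lies in $[-1,1]$. Thus $\int\Psi(au)\,d\nu=0$ for $0<a<1$, and also for $a=1$ by dominated convergence. Consequently,
$$\Big|\int G_*^\sharp d\nu\Big|=\Big|\int(G_*-\Phi)\,d\nu\Big|\le\|G_*-\Phi\|_\infty\,|\nu|(\mathbb R).\qquad\square$$

*Proof of Theorem 3.* We pass to subsequences freely. By Lemma 2, we may assume that $p(\varepsilon)/\mathcal T(\varepsilon)\to p_*\in(0,1]$. If $\omega=\mathcal T\sigma$, then before rescaling, $\mu$ has the following density with respect to $\sigma$:
$$\exp\big((y-\varepsilon)-(y-\varepsilon)^2/4\rho\big)\le e^\rho.\tag{12}$$

*Upper bound.* Let $\omega$ be a $\rho$-zCDP PLD, and fix $R$ and $\gamma$. Write the restriction of $\omega$ to $|y-\varepsilon|\le R/\tau$ as $\mathcal T\sigma$. By (12), $\sigma(\mathbb R)=(1+o(1))\mu([-R,R])$, which is bounded.

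Move all of $\sigma$ to $\varepsilon$. By (10), this changes $\omega$ by $o(1)$ in norm. Lemma 3 then gives
$$(1-\gamma)\,\mathcal T(\varepsilon)\,\sigma(\mathbb R)\le p(\varepsilon).$$
Hence $\limsup\mu([-R,R])\le p_*$ for every $R$. For two such PLDs, the limit in Lemma 5 therefore has $|\nu|(\mathbb R)\le2p_*$. This proves the upper bound.

*Lower bound: approximation.* In the space $C(\mathbb R\cup\{\infty\})$, let $\mathcal E$ be the distance of
$$f(y)=\tau\,(1-e^{\varepsilon-y})_+\,\mathcal T(y)/\mathcal T(\varepsilon)$$
from the real span of $1$ and the functions $e^{(k-1/2)y}\mathcal T(y)$, $k\in\mathcal K$. These functions are constant multiples of $e^{ky-y^2/4\rho}$. We show that $\liminf\mathcal E\ge\beta(\kappa_*)/2$, and for this we may assume that $\mathcal E$ has a finite limit.

In the variable $u=\tau(y-\varepsilon)$, we have $f\to G_*$ locally uniformly, and $0\le f\le C\min(|u|,\sqrt r)$. Take an approximant $a+\Phi$ with error $\mathcal E+o(1)$, where $\Phi(u)=P(y)e^{-y^2/4\rho}$. Evaluating at $\infty$ shows that $a=O(1)$. So on the real line,
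$$|\Phi(u)|\le C\min(1+|u|,\sqrt r).$$

Lemma 4 gives $|\Phi(u)|\le C\sqrt r\,e^{b|\operatorname{Im}u|}$ for complex $|u|\le\sqrt r$, with $b\to1$. Thus $\Phi(u)e^{ibu}/(u+i)$ is bounded by a constant on the boundary of the upper half-disc of radius $\sqrt r$. By the maximum principle and symmetry,
$$|\Phi(u)|\le C(1+|u|)\,e^{b|\operatorname{Im}u|}\qquad(|u|\le\sqrt r).$$
By Montel's theorem, a subsequence of $a+\Phi$ converges to an entire function of type at most $1$. This function is within $\lim\mathcal E$ of $G_*$ on $\mathbb R$, which proves the claim.

*Lower bound: duality.* By the Hahn–Banach and Riesz theorems, there is a signed measure $\sigma$ of total variation $2$ that annihilates the span and has $\int f\,d\sigma=2\mathcal E$. It annihilates $1$, so its positive and negative parts $\sigma_\pm$ both have mass $1$.

Discard any mass at $\infty$, and put $\omega_\pm=\mathcal T\sigma_\pm$. These measures have the same samples, are $\rho$-bounded by (10), and satisfy
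$$\frac\tau{\mathcal T(\varepsilon)}\big(\delta_+(\varepsilon)-\delta_-(\varepsilon)\big)=2\mathcal E\ge\beta(\kappa_*)-o(1).$$
Lemma 5 now forces $|\nu|(\mathbb R)\ge2$ for every subsequential limit $\nu$. By (12), each of $\sigma_\pm$ must therefore have mass $1-o(1)$ within distance $o(\sqrt\rho)$ of $\varepsilon$.

*Lower bound: mechanisms.* Take a $\rho$-zCDP PLD with an atom of mass $p(\varepsilon)$ at $\varepsilon$. Replace that atom by $(p(\varepsilon)/\mathcal T(\varepsilon))\,\omega_\pm$. By (10), both changes have norm $o(1)$.

The two resulting measures have the same samples, including those at $\pm\frac12$. For fixed $\gamma$, Lemma 3 therefore repairs both with the same atom. We obtain two $\rho$-zCDP PLDs with the same samples, whose values of $\delta(\varepsilon)$ differ by
$$(1-\gamma)\,2\mathcal E\,p(\varepsilon)/\tau.$$
Since $\gamma$ was arbitrary, the first statement follows.

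*The supremum.* Taking $\varepsilon=0$ gives the lower bound. For the upper bound, consider any sequence of values of $\varepsilon$. Along a subsequence, one of two cases holds.

If $x_0/\tau(0)\to0$, Lemma 1 gives $h(x_0)/h(0)\to1$. Hence $\tau(\varepsilon)/\tau(0)\to1$ and $\kappa\to0$, and the first statement applies with $p(\varepsilon)\le1$.

If $x_0\ge c\tau(0)$ for some $c>0$, then $\mathcal T(\varepsilon)=e^{-\rho(x_0-1/2)^2}\to0$. By (5) and $e^{-\lambda_0y}(1-e^{-y})_+\le1/\lambda_0$, every $\rho$-zCDP PLD has
$$\delta(\varepsilon)\le e^{5\rho/4}\,\mathcal T(\varepsilon)/\lambda_0=o(1/\tau(0)).$$

In both cases $\Gamma(\varepsilon)\le(\beta+o(1))/\tau(0)$. □
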